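\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\h}{\mathsf{h}}
\newcommand{\px}{\mathsf{x}}
\newcommand{\py}{\mathsf{y}}
\newcommand{\pz}{\mathsf{z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{A Convex Formula and a Dimension Bound for the Quantum\\
Information Bottleneck of Fermionic Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum information bottleneck (IB) function is a single-letter expression for the rate region of source coding with a quantum helper. However, it is an optimization over a memory of unbounded dimension, and it has recently been shown that no finite memory need be optimal. This leaves open how the function can be evaluated.

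We solve this problem for fermionic Gaussian sources, regarded as ordinary multi-qubit states through the Jordan--Wigner representation. For these sources the optimum over all finite-dimensional memories equals the value of an explicit convex program over matrix-valued measures on an interval. For an $N$-qubit Gaussian source, $O(N\log^2(N/\epsilon))$ qubits of memory come within $\epsilon$ of the optimum, so the function is computable. For all other finite-dimensional sources the same program gives an upper bound.

We work out two examples. For a uniform bit whose target is one of two qubit states with equal spectra, a qubit memory with time sharing is optimal. For two equiprobable pure states of overlap $2/\pi$, compressed at the rate of their entropy, the IB function is exactly half a bit. So is the squashed entanglement of the associated mixture of two Bell states.
\end{abstract}

\section{Introduction}

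Let $X$ and $Y$ be random variables on finite alphabets, where $X$ is the observed data and $Y$ is the quantity one cares about. The information bottleneck of Tishby \emph{et al.}~\cite{TPB} asks how much information about $Y$ can be kept in a description $W$ of $X$ that has rate $r$:
\begin{equation}\label{eq:classical}
 I_{\rm cl}(r)=\max_{p(w|x):\ I(X;W)\le r} I(Y;W).
\end{equation}
An equivalent function was studied by Witsenhausen and Wyner~\cite{WW}, and it determines the rate region of source coding with a helper~\cite{Wyner,AK}. By Carath\'eodory's theorem the alphabet of $W$ can be bounded, so~\eqref{eq:classical} is computable, although the problem is NP-hard~\cite{BV}. Much of the intuition about it comes from two solved cases: the doubly symmetric binary source~\cite{WZ} and, among continuous variables, Gaussian sources~\cite{CGTW}.

\subsection*{The dimension problem}

A quantum IB function was proposed by Grimsmo and Still~\cite{GS} and studied by Salek \emph{et al.}~\cite{Salek}. Datta, Hirche and Winter~\cite{DHW} established its convexity and identified it with the boundary of the rate region found by Hsieh and Watanabe~\cite{HsW}. They singled out the lack of a bound on the dimension of $W$ as the obstacle to evaluating it. The same obstacle arises for many expressions with a quantum auxiliary system~\cite{BG}.

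The known answers are mostly negative. Ahmed and Smith~\cite{AS} found a two-qubit state whose squashed entanglement is not attained by any finite-dimensional extension. Wolff \emph{et al.}~\cite{Wolff} showed that no finite memory attains the IB function of a certain binary source, and that a quantum system cannot in general be compressed to bounded dimension while approximately preserving a mutual information. Explicit approximate alphabet bounds are known for the classical problem~\cite{HiW}. For quantum encodings of a classical letter there is an approximate dimension bound by compactness~\cite{Stav}, but it is not effective.

Here we give a positive answer for all fermionic Gaussian sources. We express their IB function as a convex program (Theorem~\ref{thm:main}) and derive an explicit approximate dimension bound (Theorem~\ref{thm:dim}). The class contains states on any number of qubits, among them two-qubit sources for which no finite memory is optimal. No Gaussianity or superselection rule is imposed on the memory. The idea is to enlarge a given memory before compressing it: we turn the vectors that odd local operators create from the global pure state into the modes of a new, Gaussian state, and show that this can only help. For non-Gaussian sources the argument gives an upper bound only, and we do not settle their computability.

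Logarithms are natural unless a base is indicated, and all quantum systems are finite-dimensional.

\section{Quantum information bottleneck}

Let $\rho_{XY}$ be a state with purification $\psi_{XYR}$, and let $\rho_{YR}=\tr_X\psi$. A channel from $X$ to a memory $W$ produces a state $\sigma_{WYR}$. In the form given in~\cite{DHW}, the quantum IB function is
\begin{equation}\label{eq:Iq}
 I_q(r)=\sup\{I(Y;W)_\sigma:\ I(YR;W)_\sigma\le r\},\qquad r\ge0,
\end{equation}
where the dimension of $W$ is arbitrary. Qubit rates $Q_X$ for the helper and $Q_Y$ for the sender are achievable in the entanglement-assisted coding problem exactly when $Q_Y\ge S(Y)-\frac12I_q(2Q_X)$~\cite{HsW,DHW}. We begin with a formulation that treats the memory and its environment $V$ alike.

\begin{lemma}\label{lem:sym}
For all $r\ge0$,
\begin{equation}\label{eq:sym}
 I_q(r)=S(Y)+\sup\,\min\{-S(Y|W),\ r-S(X)-S(R|V)\},
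\end{equation}
where the supremum is over pure states on $WYRV$ with marginal $\rho_{YR}$.
\end{lemma}

\begin{proof}
By Uhlmann's theorem, the states $\sigma_{WYR}$ in~\eqref{eq:Iq} are precisely the extensions of $\rho_{YR}$. Let $V$ purify such a state, and put
\[
 a=I(Y;W)=S(Y)-S(Y|W),\qquad b=I(R;W|Y)=S(X)-S(Y)+S(R|V).
\]
The rate is $a+b$, and the right side of~\eqref{eq:sym} is $\sup\min\{a,r-b\}$. If $a+b\le r$, the minimum equals $a$. Otherwise, keep $W$ with probability $r/(a+b)$ and erase it with the remaining probability, recording the choice in one extra qubit. The new memory has rate $r$ and relevant information $r-br/(a+b)\ge r-b$.
\end{proof}

\subsection*{Gaussian sources}

Write $\px,\py,\pz$ for the Pauli matrices. On a row of $n$ qubits, the Majorana operators
\[
 \gamma_{2k-1}=\pz_1\cdots\pz_{k-1}\px_k,\qquad \gamma_{2k}=\pz_1\cdots\pz_{k-1}\py_k
\]
anticommute and square to $1$. An operator is \emph{even} or \emph{odd} if it commutes or anticommutes with the parity $P=\pz^{\otimes n}$. The \emph{covariance matrix} $G$ of a state is defined by $\tr\rho\gamma_j\gamma_k=\delta_{jk}+G_{jk}$. It is Hermitian and purely imaginary, and $\|G\|\le1$. A state is \emph{Gaussian} if it is even and its moments obey Wick's theorem.

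We use the following standard facts~\cite{Bravyi}. Every imaginary Hermitian contraction $G$ of size $2n$ is the covariance matrix of a unique Gaussian state. If $G$ has eigenvalues $\pm\theta_k$, this state has the spectrum of $\bigotimes_k\frac12(1+\theta_k\pz)$. In particular, it is pure exactly when $G^2=1$. If $\|G\|<1$, it is the exponential of a quadratic expression in the $\gamma_j$, and conjugation by it preserves their linear span.

Even monomials in the Majorana operators of a block of \emph{consecutive} qubits act on that block alone. Hence the marginal of a Gaussian state on such a block is Gaussian, with the corresponding submatrix as its covariance matrix. We always order systems as $XYR$ or $WYRV$. For any covariance matrix $T$, the matrix
\begin{equation}\label{eq:pure}
 \begin{pmatrix}T& i\sqrt{1-T^2}\\ -i\sqrt{1-T^2}&-T\end{pmatrix}
\end{equation}
squares to $1$. So a Gaussian source $\rho_{XY}$ on $N$ qubits has a Gaussian purification, and then $\rho_{YR}$ is a Gaussian state on at most $2N$ qubits. For instance, all two-qubit states of the form
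\begin{equation}\label{eq:two}
 \tfrac14\big(1+z_1\,\pz\otimes1+z_2\,1\otimes\pz+t_1\,\px\otimes\px+t_2\,\py\otimes\py+(z_1z_2-t_1t_2)\,\pz\otimes\pz\big)
\end{equation}
are Gaussian.

Comparing power series shows that
\[
 \phi(\theta):=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta)=-\frac12\int_0^1\ln(1-u^2\theta^2)\,\frac{du}{u^2}.
\]
Therefore the entropy of a Gaussian state on $n$ qubits is
\begin{equation}\label{eq:entropy}
 S=n\ln2-\sum_k\phi(\theta_k)=n\ln2+\frac12\int_0^1\ln\det(1-uG)\,\frac{du}{u^2}.
\end{equation}
If $Y$ has $n_Y$ qubits, the Schur complement formula now gives, for a Gaussian state on $WY$,
\begin{equation}\label{eq:cond}
 S(Y|W)=n_Y\ln2-\frac12\int_0^1\ln\det\big[(1-uG_{WY})^{-1}\big]_{YY}\,\frac{du}{u^2}.
\end{equation}

\section{A convex formula for the quantum IB function}

Embed $Y$ and $R$ into $n_Y\ge1$ and $n_R\ge1$ qubits, and put $n=n_Y+n_R$. Consider the covariance matrix of $\rho_{YR}$, and a measure $\mu$ on $[-1,1]$ whose values are positive semidefinite $2n\times2n$ matrices. Write both in blocks:
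\[
 G_{YR}=\begin{pmatrix}G_Y&iC\\-iC^T&G_R\end{pmatrix},\qquad
 \mu=\begin{pmatrix}\mu_Y&\mu_\times\\ \mu_\times^\dagger&\mu_R\end{pmatrix}.
\]
We call $\mu$ \emph{admissible} if $\mu(-E)=\overline{\mu(E)}$ for all Borel sets $E$, and
\begin{equation}\label{eq:adm}
 \int d\mu_Y=1,\quad \int d\mu_R=1,\quad \int\theta\,d\mu_Y=G_Y,\quad \int\theta\,d\mu_R=-G_R,\quad \int\sqrt{1-\theta^2}\,d\mu_\times=C.
\end{equation}
For $A\in\{Y,R\}$, define
\[
 g_A(u)=\int\frac{d\mu_A(\theta)}{1-u\theta},\qquad
 \h(\mu_A)=n_A\ln2-\frac12\int_0^1\ln\det g_A(u)\,\frac{du}{u^2}.
\]
We have $g_A(u)\ge1+u\int\theta\,d\mu_A$ and $\tr g_A(u)\le2n_A/(1-u^2)$. Hence $(1-u^2)^{n_A}\le\det g_A(u)\le(1-u^2)^{-2n_A}$. By dominated convergence, $\h$ is finite and weakly continuous on the set of admissible measures, which is convex and weakly compact. Since $\ln\det$ is concave, $\h$ is convex.

\begin{theorem}\label{thm:main}
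For every source $\rho_{XY}$, every purification and embedding as above, and all $r\ge0$,
\begin{equation}\label{eq:main}
 I_q(r)\le S(Y)+\max_{\mu\ \mathrm{admissible}}\min\{-\h(\mu_Y),\ r-S(X)-\h(\mu_R)\}.
\end{equation}
Equality holds whenever $\rho_{YR}$ is Gaussian. In particular, it holds for every Gaussian source with a Gaussian purification.
\end{theorem}

The right side maximizes a concave function over positive measures under linear constraints. We prove the inequality in this section and the equality in the next.

\subsection*{Gaussian memories suffice}

For bosons it is known that Gaussian states maximize conditional entropy at a given covariance matrix; see~\cite{EW}, and~\cite{WGC,DT} for further extremality results. We need a fermionic statement in which the conditioning operators satisfy \emph{no} anticommutation relations among themselves. The proof combines a de Bruijn identity, in the spirit of~\cite{KS}, with a variational formula of the type introduced in~\cite{PW,Kosaki}.

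\begin{lemma}\label{lem:max}
Let $\sigma$ be an even state on two adjacent blocks $A$ and $B$, in either order. Let $\gamma_1,\dots,\gamma_{2m}$ be the Majorana operators of $A$, and let $b_1,\dots,b_{2k}$ be odd Hermitian polynomials in those of $B$, with $\operatorname{Re}\tr\sigma b_ib_j=\delta_{ij}$. Let $(a_j)$ list all these operators, in the order of the blocks, and define $G$ by $\tr\sigma a_ia_j=\delta_{ij}+G_{ij}$. Then $G$ is the covariance matrix of a Gaussian state $\tau$ on $A$ and a block $\widehat B$ of $k$ qubits, and
\[
 S(A|B)_\sigma\le S(A|\widehat B)_\tau .
\]
\end{lemma}

\begin{proof}
Each $\gamma_i$ anticommutes with each $b_j$, so $G$ is purely imaginary. As $1+G$ is a Gram matrix and $\overline G=-G$, we have $\|G\|\le1$. We may assume that $\sigma$ has full rank: mix in a small multiple of the identity, orthonormalize the $b_j$ again, and use continuity. Then $1+G>0$, so $\|G\|<1$ and $\tau$ has full rank too.

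Let $\sigma_t$ evolve from $\sigma$ according to
\[
 \dot\sigma_t=\frac12\sum_{i=1}^{2m}(\gamma_i\sigma_t\gamma_i-\sigma_t),
\]
and define $\tau_t$ in the same way. This evolution is a mixture of unitary conjugations. It multiplies an even monomial containing $\ell$ Majorana operators of $A$ by $e^{-\ell t}$. Consequently $\tau_t$ remains Gaussian, and $\sigma_t\to2^{-m}1_A\otimes\sigma_B$. The expectations of $\gamma_i\gamma_j$ $(i\ne j)$, $\gamma_ib_j$ and $b_ib_j$ are multiplied by $e^{-2t}$, $e^{-t}$ and $1$, respectively. Thus the second moments of the $a_j$ in $\sigma_t$ equal those of the Majorana operators in $\tau_t$ at all times. Differentiating $S(\sigma_t)$ gives
\begin{equation}\label{eq:debruijn}
 m\ln2-S(A|B)_\sigma=\frac12\sum_{i=1}^{2m}\int_0^\infty D(\gamma_i\sigma_t\gamma_i\|\sigma_t)\,dt,
\end{equation}
where $D$ is the relative entropy. The same identity holds for $\tau$.

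Now let $\omega$ be any full-rank state, with eigenvalues $p_j$, and let $\gamma$ be a Hermitian unitary. In the eigenbasis of $\omega$,
\[
 D(\gamma\omega\gamma\|\omega)=\sum_{j,l}|\gamma_{jl}|^2p_l\ln\frac{p_l}{p_j}
 =\int_0^\infty\Big(Q_\omega(s)-\frac1{1+s}\Big)ds,\qquad
 Q_\omega(s)=\sum_{j,l}\frac{|\gamma_{jl}|^2p_l^2}{p_j+sp_l}.
\]
Completing the square in each matrix entry shows that
\begin{equation}\label{eq:var}
 Q_\omega(s)=\max_F\big(2\operatorname{Re}\tr\omega F^\dagger\gamma-\tr\omega FF^\dagger-s\tr\omega F^\dagger F\big).
\end{equation}
The maximizer is $F=(\Delta+s)^{-1}(\gamma)$, where $\Delta(F)=\omega F\omega^{-1}$.

Take $\gamma=\gamma_i$. For $\omega=\tau_t$, the map $\Delta$ preserves the span of the Majorana operators, so the maximizer is a linear combination of them. For $\omega=\sigma_t$, insert the same linear combination of the $a_j$ into~\eqref{eq:var}. It gives the same value, because the second moments agree. Hence $Q_{\sigma_t}(s)\ge Q_{\tau_t}(s)$ for all $s,t>0$ and all $i$, and~\eqref{eq:debruijn} proves the claim.
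\end{proof}

In~\eqref{eq:sym} we want to \emph{minimize} conditional entropies, so Lemma~\ref{lem:max} seems to point the wrong way. For a pure state, however, $S(Y|W)=-S(Y|RV)$ and $S(R|V)=-S(R|WY)$. The lemma is therefore useful if a single pure Gaussian state can serve for both quantities.

\begin{proposition}\label{prop:gauss}
For every pure state on $WYRV$ there is a pure Gaussian state on a finite row of qubits $\widehat WYR\widehat V$, with the same covariance matrix on $YR$, such that
\[
 S(Y|\widehat W)\le S(Y|W),\qquad S(R|\widehat V)\le S(R|V).
\]
\end{proposition}

\begin{proof}
We first make the state even. Embed $W$ into qubits, adjoin a qubit $F$, and replace $\sigma_{WYR}$ by
\[
 \tfrac12\proj0_F\otimes\sigma+\tfrac12\proj1_F\otimes P_{YR}\,\sigma P_{YR}.
\]
Regard $FW$ as the new memory. Since $P_{YR}=P_Y\otimes P_R$, this changes neither $S(Y|W)$, nor $S(R|WY)$, nor the covariance matrix on $YR$. The new state commutes with $\px_F\otimes P_{YR}$. A unitary on $FW$ turns $\px_F$ into the parity of $FW$, so we may assume that $\sigma_{WYR}$ is even. It then has a purification $\Psi$ on a row of qubits $WYRV$ with $P\Psi=\Psi$.

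Put $M=WY$ and $M'=RV$. Let $K$ be the real vector space of all $a\Psi$, where $a$ is an odd Hermitian polynomial in the Majorana operators of $M$. Define $K'$ likewise for $M'$. Operators of the two kinds anticommute, so $K$ and $K'$ are orthogonal for the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

We claim that $K\oplus K'$ is a \emph{complex} subspace. Choose a Schmidt decomposition of $\Psi$ across $M:M'$ with vectors of definite parity, and extend the Schmidt vectors to orthonormal bases of definite parity. Let $p$ count the unordered pairs of Schmidt indices of opposite parity. Let $q$ count the pairs of opposite parity formed by a Schmidt vector and an added basis vector of $M$, and define $q'$ likewise for $M'$. The operators defining $K$ and $K'$ are exactly those of the forms $a\otimes1$ and $P_M\otimes a'$, with $a$ and $a'$ odd and Hermitian. Such an operator annihilates $\Psi$ precisely when $a$ or $a'$ annihilates all Schmidt vectors. Therefore
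\[
 \dim_{\mathbb R}K=2p+2q,\qquad \dim_{\mathbb R}K'=2p+2q'.
\]
Both spaces lie in the complex span of those product basis vectors whose factors have opposite parity and include at least one Schmidt vector. That span has complex dimension $2p+q+q'$, so it equals $K\oplus K'$. This proves the claim.

Choose an orthonormal basis $(a_j\Psi)$ of the real space $K\oplus K'$ as follows. List first a basis of $K$ that ends with the vectors $\gamma\Psi$ for the Majorana operators $\gamma$ of $Y$. Then list a basis of $K'$ that begins with those of $R$. Both parts have even length. The Gram matrix has the form $1+G$, with $G$ imaginary and Hermitian. By the claim its rank is half its size, so half the eigenvalues of $G$ equal $-1$. The spectrum of $G$ is symmetric, and hence $G^2=1$.

Thus $G$ defines a pure Gaussian state on a row $\widehat WYR\widehat V$, with the right covariance matrix on $YR$. Apply Lemma~\ref{lem:max} with $(A,B)=(Y,RV)$ and with $(A,B)=(R,WY)$. This gives $S(Y|RV)\le S(Y|R\widehat V)$ and $S(R|WY)\le S(R|\widehat WY)$. Both global states are pure, so these are the asserted inequalities.
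\end{proof}

\subsection*{From Gaussian states to measures}

Every admissible measure can be written as $\mu(E)=\nu(E)+\overline{\nu(-E)}$, where $\nu$ is its restriction to $[0,1]$ with any atom at $0$ halved. If $\mu$ is finitely supported, we call $\sum_\theta\operatorname{rank}\nu(\{\theta\})$ its \emph{rank}. The next lemma rests on the normal form of pure Gaussian states~\cite{BR}, which we rederive.

\begin{lemma}\label{lem:measure}
The pairs $(S(Y|W),S(R|V))$ of pure Gaussian states on $WYRV$ with covariance matrix $G_{YR}$ on $YR$ are exactly the pairs $(\h(\mu_Y),\h(\mu_R))$ of finitely supported admissible measures. A measure of rank $q$ is realized with $q-n_Y$ qubits in $W$.
\end{lemma}

\begin{proof}
Given the state, add pure qubits at one end until $WY$ and $RV$ have equal size. Write its covariance matrix as $\big(\begin{smallmatrix}T&iL\\-iL^T&T'\end{smallmatrix}\big)$. Purity means
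\[
 LL^T=1-T^2,\qquad L^TL=1-T'^2,\qquad TL=-LT'.
\]
In the polar decomposition $L=\sqrt{1-T^2}\,O$, the real partial isometry $O$ therefore satisfies $TO=-OT'$. The kernels of $L^T$ and $L$ have equal dimension, and $iT$ and $-iT'$ restrict to real orthogonal complex structures on them. So $O$ extends to an orthogonal matrix with $TO=-OT'$. Identifying the two halves by $O$ brings the covariance matrix to the form~\eqref{eq:pure}.

The coordinates of $Y$ and $R$ now correspond to two real isometries $U_Y$ and $U_R$ into the space on which $T$ acts. Put $U=(U_Y\ U_R)$ and define $\mu$ by
\begin{equation}\label{eq:spectral}
 \int f\,d\mu=U^Tf(T)U\qquad\text{for all }f.
\end{equation}
It is admissible by~\eqref{eq:pure} and $\overline T=-T$. Equation~\eqref{eq:cond} gives $S(Y|W)=\h(\mu_Y)$. It also gives $S(R|V)=\h(\mu_R)$, because $U_R^T(1+uT)^{-1}U_R=\overline{g_R(u)}$ has the same determinant as $g_R(u)$.

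Conversely, let $\mu$ have rank $q$. Factorizing the atoms of $\nu$ gives a real diagonal $q\times q$ matrix $\Theta$ and a $q\times2n$ matrix $B$ with $\int f\,d\nu=B^\dagger f(\Theta)B$. Then~\eqref{eq:spectral} holds for
\[
 T=\begin{pmatrix}0&i\Theta\\-i\Theta&0\end{pmatrix},\qquad U=\sqrt2\begin{pmatrix}\operatorname{Re}B\\ \operatorname{Im}B\end{pmatrix}.
\]
By~\eqref{eq:adm}, the blocks $U_Y$ and $U_R$ of $U$ are isometries. Form~\eqref{eq:pure}, and change the real orthonormal basis of each half so that the columns of $U_Y$ come last in the first half and those of $U_R$ come first in the second. This is the covariance matrix of the required state.
\end{proof}

Lemma~\ref{lem:sym}, Proposition~\ref{prop:gauss} and Lemma~\ref{lem:measure} together prove~\eqref{eq:main}.

\section{Dimension bound}

The memory $\widehat W$ of Proposition~\ref{prop:gauss} can be far larger than $W$. But it is described by a measure on an interval, and such a measure can be compressed.

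\begin{lemma}\label{lem:compress}
For every admissible $\mu$ and every integer $k\ge1$, there is a finitely supported admissible $\widetilde\mu$ of rank at most $2n(k+1)(k+2)$ such that
\[
 \h(\widetilde\mu_A)\le\h(\mu_A)+n\,2^{(3-k)/2},\qquad A\in\{Y,R\}.
\]
\end{lemma}

The proof is in the appendix.

\begin{theorem}\label{thm:dim}
Let $\rho_{YR}$ be a Gaussian state on $n$ qubits, let $0<\epsilon\le1$, and put $k=3+\lceil2\log_2(n/\epsilon)\rceil$. For every $r\ge0$ there is a channel from $X$ to a memory $W$ of at most $2n(k+1)(k+2)$ qubits with
\[
 I(YR;W)\le r,\qquad I(Y;W)\ge I_q(r)-\epsilon.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dim} and of equality in Theorem~\ref{thm:main}]
Let $J$ be the right side of~\eqref{eq:main}. Apply Lemma~\ref{lem:compress} to a maximizing measure, and realize the result as a pure Gaussian state by Lemma~\ref{lem:measure}. Its marginal on $YR$ is Gaussian with covariance matrix $G_{YR}$, so it equals $\rho_{YR}$. The proof of Lemma~\ref{lem:sym} then gives a memory with rate at most $r$ and $I(Y;W)\ge J-\epsilon$. It needs at most one extra qubit, which is covered by $n_Y\ge1$. Since $J\ge I_q(r)$, Theorem~\ref{thm:dim} follows. Letting $\epsilon\to0$ gives $I_q(r)=J$.
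\end{proof}

In particular, $I_q(r)$ can be computed to any prescribed accuracy for Gaussian sources. It suffices to maximize the expression in~\eqref{eq:sym} over a fine enough net of channels with the stated output size.

\section{Examples}

\subsection*{Two pure states with a classical label}

Let $Y$ be a uniform bit that labels two pure states $\varphi_\pm$ of $X$, with overlap $\langle\varphi_+|\varphi_-\rangle=c\in[0,1]$. The purification $2^{-1/2}\sum_\pm\ket{\varphi_\pm}\ket\pm\ket\pm$ has the marginal
\[
 \rho^{(c)}_{YR}=\tfrac14(1+\px\otimes\px)(1-c\,\py\otimes\py).
\]
This is a mixture of two Bell states with weights $(1\pm c)/2$, and it is Gaussian by~\eqref{eq:two}. Recall the squashed entanglement $E_{\rm sq}(\rho_{YR})=\frac12\inf I(Y;R|W)$, the infimum being over extensions~\cite{CW}. Its link with the bottleneck of a binary source at rate $S(X)$ is due to Wolff \emph{et al.}~\cite{Wolff}. We can now evaluate both quantities. For a symmetric probability measure $\xi$ on $[-1,1]$, put
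\[
 \Lambda(\xi)=\frac12\int_0^1\ln\Big(\int\frac{d\xi(\theta)}{1-u^2\theta^2}\Big)\frac{du}{u^2}.
\]

\begin{proposition}\label{prop:pure}
For this source,
\[
 I_q(S(X))=\ln2-E_{\rm sq}(\rho^{(c)})=\max\Big\{\Lambda(\xi):\int\sqrt{1-\theta^2}\,d\xi\ge c\Big\}\le\frac{\ln2}2+\frac12-\frac{\pi c}4 .
\]
For $c=2/\pi$ the last inequality is an equality, so $I_q(S(X))$ and $E_{\rm sq}(\rho^{(c)})$ are both exactly half a bit.
\end{proposition}

\begin{proof}
The only nonzero entries of $G_{YR}$ above the diagonal are $G_{14}=ic$ and $G_{23}=i$. The diagonal entries of an admissible $\mu$ are symmetric probability measures, and $|\mu_{jl}|\le\frac12(\mu_{jj}+\mu_{ll})$. So the last condition in~\eqref{eq:adm} forces $\mu_{22}=\mu_{33}=\delta_0$, and it makes $\xi=\frac12(\mu_{11}+\mu_{44})$ feasible. By Hadamard's determinant inequality and the concavity of $\Lambda$,
\[
 \tfrac12\big(\h(\mu_Y)+\h(\mu_R)\big)\ge\ln2-\tfrac12\big(\Lambda(\mu_{11})+\Lambda(\mu_{44})\big)\ge\ln2-\Lambda(\xi).
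\]
Conversely, let $\xi$ be feasible. Take $\mu_{11}=\mu_{44}=\xi$ and $\mu_{14}=\mu_{41}=t\xi$ for a suitable $t\in[0,1]$. Set the four entries with indices in $\{2,3\}$ equal to $\delta_0$, and all others to zero. This $\mu$ is admissible, with $\h(\mu_Y)=\h(\mu_R)=\ln2-\Lambda(\xi)$. Theorem~\ref{thm:main} now gives the formula for $I_q(S(X))$.

Since $\rho^{(c)}$ is supported on the symmetric subspace, every pure extension satisfies
\[
 I(Y;R|W)=S(Y|W)+S(Y|V)=S(Y|W)+S(R|V).
\]
By Proposition~\ref{prop:gauss} and Lemmas~\ref{lem:measure} and~\ref{lem:compress}, it follows that $E_{\rm sq}=\frac12\min_\mu(\h(\mu_Y)+\h(\mu_R))$. This gives the formula for $E_{\rm sq}$.

For the inequality, use $\ln g\le\ln g_*+g/g_*-1$ with $g_*(u)=(1-u^2)^{-1/2}$. We have $\frac12\int_0^1\ln g_*\,du/u^2=\frac12\phi(1)=\frac12\ln2$, and the substitution $u=\sin\alpha$ gives
\[
 \int_0^1\Big(\frac{\sqrt{1-u^2}}{1-u^2\theta^2}-1\Big)\frac{du}{u^2}=1-\frac\pi2\sqrt{1-\theta^2}.
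\]
Integrating against $\xi$ proves the bound. The arcsine law $d\xi=d\theta/(\pi\sqrt{1-\theta^2})$ has $\int d\xi/(1-u^2\theta^2)=g_*(u)$ and $\int\sqrt{1-\theta^2}\,d\xi=2/\pi$, so it attains the bound at $c=2/\pi$.
\end{proof}

A finite memory leads to a finitely supported $\xi$, for which $\int d\xi/(1-u^2\theta^2)$ is rational and so differs from $g_*$. Hence no finite memory attains the half bit, in line with~\cite{AS,Wolff}. In particular, the error $\epsilon$ in Theorem~\ref{thm:dim} cannot be removed.

\subsection*{A classical bit with a qubit target}

Now let $X$ be a uniform bit, and let $Y$ be in the state $\frac12(1\pm c\,\px+z\,\pz)$ according to its value, where $c>0$, $z\ge0$ and $c^2+z^2\le1$. Any two distinct qubit states with equal spectra have this form in a suitable basis. Storing the bit in the eigenbasis of $\px$ gives the Gaussian source $\frac14(1+z\,1\otimes\pz+c\,\px\otimes\px)$. The case $z=0$ is the doubly symmetric binary source.

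Consider the qubit memories $\frac12(1\pm b\,\px+\theta\,\pz)$ with $b^2+\theta^2\le1$. By~\eqref{eq:two} and~\eqref{eq:entropy}, their rate and relevant information are
\[
 r(b,\theta)=\phi\big(\sqrt{b^2+\theta^2}\big)-\phi(\theta),\qquad
 a(b,\theta)=\phi(e_+)+\phi(e_-)-\phi(\theta)-\phi(z),
\]
where $2e_\pm=\sqrt{(\theta+z)^2+b^2c^2}\pm\sqrt{(\theta-z)^2+b^2c^2}$.

\begin{proposition}\label{prop:bit}
For this source and all $r\ge0$,
\[
 I_q(r)=\min_{0\le\lambda\le1}\ \max_{b^2+\theta^2\le1}\big[a(b,\theta)+\lambda\big(r-r(b,\theta)\big)\big].
\]
The value is attained by time sharing between two qubit memories, so $|W|=4$ suffices.
\end{proposition}

\begin{proof}
The function $I_q$ is concave~\cite{DHW}, nondecreasing and, by Lemma~\ref{lem:sym}, $1$-Lipschitz. The same is true of the curve obtained by time sharing among the qubit memories, and each point of that curve uses at most two of them. It is therefore enough to show that qubit memories maximize $I(Y;W)-\lambda I(YR;W)$ for each $\lambda\in(0,1)$. Up to a constant this quantity is $-(1-\lambda)S(Y|W)-\lambda S(R|V)$. By Proposition~\ref{prop:gauss} we may restrict to Gaussian extensions of a Gaussian $\rho_{YR}$.

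Since $X$ is maximally mixed, the block of the purification's covariance matrix between $X$ and $YR$ is $iL$, where $L$ has two orthonormal rows $\beta,\alpha$ and $L^TL=1-G_{YR}^2$. The $Y$-components of $\beta$ and $\alpha$ are $(0,0)$ and $(c,0)$. Let $iL'$ be the block between $W$ and $YR$ in the extension. Then $L'^TL'\le1-G_{YR}^2$, so the rows of $L'$ lie in the span of $\alpha$ and $\beta$, on which $G_{YR}$ vanishes. With $v=L'\alpha$ and $w=u^2$, put
\[
 \chi(w)=w\,v^T(1-uG_W)^{-1}v=\sum_j\frac{wb_j^2}{1-w\theta_j^2},\qquad \kappa(w)=\frac{c^2}{1-wz^2}\le1.
\]
The sum is the spectral decomposition, with the eigenvalues $\pm\theta_j$ of $G_W$ paired. Taking Schur complements in~\eqref{eq:entropy} shows that $\chi(w)<1$ for $w<1$, and
\[
 I(Y;W)=-\frac12\int_0^1\ln(1-\kappa\chi)\frac{du}{u^2},\qquad
 I(YR;W)\ge-\frac12\int_0^1\ln(1-\chi)\frac{du}{u^2}.
\]
The inequality is Hadamard's, applied on the span of $\alpha$ and $\beta$. For a single term $\chi=wb^2/(1-w\theta^2)$, the two integrals are $a(b,\theta)$ and $r(b,\theta)$.

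For fixed $w$, the function $s\mapsto\lambda\ln(1-s)-\ln(1-\kappa s)$ on $[0,1)$ increases for $s<s_*(w)$ and decreases for $s>s_*(w)$, where $s_*=(1-\lambda/\kappa)/(1-\lambda)$ is affine in $w$. So it suffices to find a single-term function $\chi_1$, with $\chi_1(1)\le1$, that lies between $\chi$ and $s_*$. We may assume $\chi\ne0$. Then $\chi$ is convex, while $w/\chi(w)$ is positive, nonincreasing and concave, being a multiple of a weighted harmonic mean of affine functions.

Suppose first that $\{w\in[0,1]:\chi\le s_*\}$ is an interval $[w_1,w_2]$ with $w_1<w_2$. Let $\ell$ be the affine function that agrees with $w/\chi$ at $w_1$ and $w_2$, and put $\chi_1=w/\ell$. Concavity gives $\chi_1\ge\chi$ on the interval and $\chi_1\le\chi$ outside it. As $\ell$ is nonincreasing and $\ell(1)\ge1$, we can write $\ell=(1-w\theta^2)/b^2$ with $b^2+\theta^2\le1$. The convex function $\chi_1-s_*$ is nonpositive at $w_1$ and $w_2$, and it vanishes at whichever of them lies in $(0,1)$. It is thus nonpositive on the interval and nonnegative outside it, as required.

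In the remaining case $\chi\ge s_*$ everywhere. Let $t_0\in[0,1]$ be minimal with $t_0\chi\ge s_*$, so that $t_0\chi$ is at least as good as $\chi$. If $t_0=0$, take $b=0$. Otherwise apply the first case to $t\chi$ and let $t$ increase to $t_0$.
\end{proof}

This is also a sharp bound on information combining~\cite{HR}, for the case in which one of the two channels is the qubit channel above. Let $X_1,X_2$ be independent uniform bits. Let $W$ be arbitrary quantum side information on $X_1$ with $I(X_1;W)\le r$, and let $Y$ be the output of the qubit channel on $X_2$. Given $X_1\oplus X_2$, the state of $WY$ is $\sigma_{WY}$, up to conjugation by $\pz$ on $Y$. Hence
\[
 S(X_1\oplus X_2|WY)=\ln2-I(Y;W)_\sigma\ge\ln2-I_q(r),
\]
and equality can be attained.

\section{Conclusions}

For fermionic Gaussian sources, we have reduced the quantum IB function to a convex program and proved an explicit approximate bound on the memory. This determines the rate region of entanglement-assisted source coding with a helper for these sources. It also answers the dimension question of~\cite{DHW} for them, in the approximate form that is the only one possible for the whole class.

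The Gaussianity of the source is used in one place: it ensures that the covariance matrix determines $\rho_{YR}$. Whether $I_q$ is computable for arbitrary sources remains open. We also do not know whether the factor $\log^2(n/\epsilon)$ in Theorem~\ref{thm:dim} can be improved, possibly by non-Gaussian memories.

\begin{thebibliography}{99}
\bibitem{TPB} N.~Tishby, F.~C. Pereira and W.~Bialek, ``The information bottleneck method,'' arXiv:physics/0004057, 2000.
\bibitem{WW} H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{Wyner} A.~D. Wyner, ``On source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{AK} R.~Ahlswede and J.~K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
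\bibitem{BV} R.~Bruno and U.~Vaccaro, ``The information bottleneck and the privacy funnel are NP-hard,'' arXiv:2610.22272, 2026.
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{CGTW} G.~Chechik, A.~Globerson, N.~Tishby and Y.~Weiss, ``Information bottleneck for Gaussian variables,'' \emph{J. Mach. Learn. Res.}, vol.~6, 2005.
\bibitem{GS} A.~L. Grimsmo and S.~Still, ``Quantum predictive filtering,'' arXiv:1510.01023, 2015.
\bibitem{Salek} S.~Salek, D.~Cadamuro, P.~Kammerlander and K.~Wiesner, ``Quantum rate-distortion coding of relevant information,'' arXiv:1704.02903, 2017.
\bibitem{DHW} N.~Datta, C.~Hirche and A.~Winter, ``Convexity and operational interpretation of the quantum information bottleneck function,'' arXiv:1810.03644, 2018.
\bibitem{HsW} M.-H. Hsieh and S.~Watanabe, ``Channel simulation and coded source compression,'' arXiv:1511.06071, 2015.
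\bibitem{BG} S.~Beigi and A.~Gohari, ``On dimension bounds for auxiliary quantum systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{AS} R.~G. Ahmed and G.~Smith, ``No cardinality bound for squashed entanglement,'' arXiv:2609.14031, 2026.
\bibitem{Wolff} L.~H. Wolff, M.~Christandl, B.~Durhuus, C.~Hirche and A.~Winter, ``Incompressible quantum information,'' arXiv:2611.28361, 2026.
\bibitem{HiW} C.~Hirche and A.~Winter, ``An alphabet-size bound for the information bottleneck function,'' arXiv:2611.30697.
\bibitem{Stav} T.~Stav, ``A strict dimension hierarchy for quantum information curves on three letters,'' arXiv:2612.44483.
\bibitem{Bravyi} S.~Bravyi, ``Lagrangian representation for fermionic linear optics,'' \emph{Quantum Inf. Comput.}, vol.~5, 2005.
\bibitem{EW} J.~Eisert and M.~M. Wolf, ``Gaussian quantum channels,'' arXiv:quant-ph/0505151, 2005.
\bibitem{WGC} M.~M. Wolf, G.~Giedke and J.~I. Cirac, ``Extremality of Gaussian quantum states,'' \emph{Phys. Rev. Lett.}, vol.~96, 080502, 2006.
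\bibitem{DT} G.~De~Palma and D.~Trevisan, ``The generalized strong subadditivity of the von Neumann entropy for bosonic quantum systems,'' \emph{J. Math. Phys.}, vol.~65, 2024.
\bibitem{KS} R.~K\"onig and G.~Smith, ``The entropy power inequality for quantum systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{PW} W.~Pusz and S.~L. Woronowicz, ``Form convex functions and the WYDL and other inequalities,'' \emph{Lett. Math. Phys.}, vol.~2, 1978.
\bibitem{Kosaki} H.~Kosaki, ``Relative entropy of states: a variational expression,'' \emph{J. Operator Theory}, vol.~16, 1986.
\bibitem{BR} A.~Botero and B.~Reznik, ``BCS-like modewise entanglement in fermion Gaussian states,'' \emph{Phys. Lett. A}, vol.~331, 2004.
\bibitem{CW} M.~Christandl and A.~Winter, ``\,`Squashed entanglement': an additive entanglement measure,'' \emph{J. Math. Phys.}, vol.~45, 2004.
\bibitem{HR} C.~Hirche and D.~Reeb, ``Bounds on information combining with quantum side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
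\bibitem{GM} G.~H. Golub and G.~Meurant, \emph{Matrices, Moments and Quadrature with Applications}, Princeton Univ. Press, 2010.
\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:compress}]

We use block Gauss quadrature~\cite{GM} on a geometric partition. Write $\mu(E)=\nu(E)+\overline{\nu(-E)}$ with $\nu$ on $[0,1]$, and change variables by
\[
 \theta=\frac{1-x^2}{1+x^2},\qquad d\omega(x)=\frac{d\nu(\theta)}{1+x^2},\qquad 0\le x\le1.
\]
The integrals of $1$, $\theta$ and $\sqrt{1-\theta^2}$ against $\nu$ become those of $1+x^2$, $1-x^2$ and $2x$ against $\omega$. So admissibility depends only on the moments of $\omega$ up to order two.

\emph{Construction.} Split $[0,1]$ into the $k+1$ intervals given by $2^{-j-1}<x^2\le2^{-j}$ for $0\le j<k$, and by $x^2\le2^{-k}$. For each interval, consider the Hilbert space of $\mathbb C^{2n}$-valued functions on it, with inner product $\int f^\dagger\,d\omega\,g$. The polynomials of degree at most $k+1$ span a subspace of dimension at most $2n(k+2)$. Let $\widetilde x$ be the compression of multiplication by $x$ to this subspace. For constant vectors $v,v'$, define a matrix measure $\widetilde\omega$ by
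\[
 v^\dagger\Big(\int f\,d\widetilde\omega\Big)v'=\langle v,f(\widetilde x)v'\rangle.
\]
It is positive and finitely supported in the closure of the interval, and the ranks of its atoms sum to at most $2n(k+2)$. Since $\widetilde x^{\,j}v=x^jv$ for $j\le k+1$, its moments up to order $2k+2$ equal those of $\omega$ on the interval. Summing over the intervals and reversing the change of variables gives an admissible $\widetilde\mu$ of rank at most $2n(k+1)(k+2)$.

\emph{Error estimate.} For $-1<u<1$, put $D(x^2)=1-u+(1+u)x^2$ and
\[
 f_u(x)=(1+x^2)\frac{\theta^2}{1-u\theta}=\frac{(1-x^2)^2}{D(x^2)}.
\]
On a given interval let $y$ be the largest value of $x^2$, and put $s=1-D(x^2)/D(y)\in[0,1)$. Then
\[
 p_u(x)=\frac{(1-x^2)^2}{D(y)}\sum_{i=0}^{k-1}s^i=(1-s^k)f_u(x)
\]
is a polynomial of degree at most $2k+2$. Let $\delta=2^{1-k}$ and $\eta=\delta/(1-|u|+\delta)$. On the first $k$ intervals $s\le\frac12$, so $s^k\le\delta/2\le\eta$. On the last interval $s\le\eta$. Thus $(1-\eta)f_u\le p_u\le f_u$ on each closed interval. Interval by interval, the moment identities then give the matrix inequalities
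\[
 \int f_u\,d\widetilde\omega\ \ge\int p_u\,d\widetilde\omega=\int p_u\,d\omega\ \ge(1-\eta)\int f_u\,d\omega .
\]
Sum over the intervals, and add the complex conjugate of the same inequality with $-u$ in place of $u$. The result is
\[
 \int\frac{\theta^2}{1-u\theta}\,d\widetilde\mu\ \ge(1-\eta)\int\frac{\theta^2}{1-u\theta}\,d\mu .
\]
Now $\frac1{1-u\theta}=1+u\theta+\frac{u^2\theta^2}{1-u\theta}$, and the first two terms have the same integrals for $\mu$ and $\widetilde\mu$. Since $\theta^2\le1$, we obtain $\widetilde g_A(u)\ge(1-u^2\eta)\,g_A(u)$. By convexity,
\[
 -\ln(1-u^2\eta)\le-u^2\ln(1-\eta)=u^2\ln\Big(1+\frac\delta{1-u}\Big),\qquad 0\le u<1.
\]
Finally, $g_A$ has size $2n_A$ and $\ln(1+t)\le\sqrt t$, so
\[
 \h(\widetilde\mu_A)-\h(\mu_A)\le n_A\int_0^1\sqrt{\frac\delta{1-u}}\,du=2n_A\sqrt\delta\le n\,2^{(3-k)/2}.
\]
This proves the lemma. \qed

\end{document}
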